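\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\e{\mathrm{e}}
\def\d{\partial}
\def\Pc{P_{\mathrm{c}}}
\def\Pg{P_{\mathrm{r}}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cO{\mathcal{O}}
\def\EE{\mathbb{E}}
\def\IK{(\mathbb{I}-\tilde{\mathbb{K}}_I)}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Consecutive level spacings of the circular unitary ensemble:\\
short proofs of the Tracy--Widom system\\
and of the $N^{-4}$ law for their ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishigaki expressed the joint distribution of two consecutive eigenphase spacings of a Haar $\mathrm{U}(N)$ matrix through a Tracy--Widom system of PDEs. He then found numerically that the distribution of their ratio differs from its sine-kernel limit only at order $N^{-4}$. We give elementary proofs of both statements. The PDEs follow by differentiating one integral equation. The $N^{-4}$ law needs no PDE: since a determinant is affine in rank-one directions, the $N^{-2}$ correction is a second derivative with respect to the level density, and it drops out of the ratio. Our remainder is uniform in the ratio, and we show that the $N^{-4}$ coefficient is not identically zero. The $N^{-3}$ term of the kernel conjectured for the Riemann zeros also drops out of the ratio, as a Taylor coefficient; nothing is proved about the zeros themselves.
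\end{abstract}

\section{Introduction}
The eigenphases of Dyson's circular unitary ensemble CUE$_N$ \cite{Dyson} approach the sine process with corrections in powers of $N^{-2}$. The first correction has been studied closely because it also appears in data for the Riemann zeros \cite{BBLM,FM,BFM}. A convenient statistic for such comparisons is the ratio $r$ of two consecutive spacings \cite{OH,ABGR}, which requires no unfolding.

The main result of Nishigaki \cite{N25} on this statistic has two parts. First, the J\'anossy density of CUE$_N$, and with it the joint distribution $\Pc(a,b)$ of two consecutive spacings, is determined by an explicit system of PDEs. He derives it with the commutator calculus of Tracy and Widom (TW) \cite{TW}. Second, the $N^{-2}$ correction is present in $\Pc$ but absent from the gap-ratio distribution $\Pg(r)$. This part rests there on numerical evaluation, and its mechanism is left open. A later article \cite{N26} finds the same effect at a hard edge and verifies it by a Bessel-function calculation for the Legendre weight. We know of no earlier proof for CUE$_N$.

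The closest earlier result is due to Forrester and Shen \cite{FS}: if $\mathcal{E}(s)$ is the limiting gap generating function of one interval of length $s$, its $N^{-2}$ correction is $-s^2\mathcal{E}''(s)/12$. Their proof uses Painlev\'e V and computer algebra. Alexander and Bornemann \cite{AB} rederived this identity, and obtained two further orders, by automating the TW calculus; see also \cite{FS2}. These results concern one interval and do not give $\Pc$.

In this article we prove both parts. For the second, a rank-one argument of a few lines gives the Forrester--Shen identity for all correlation functions at once. Hadamard's inequality then controls the integration over the size of the spacings. For the first, we shorten the argument of TW by moving the variable and the endpoints along the same vector field, a device taken from the Virasoro approach of Adler, Shiota and van Moerbeke \cite{ASvM}. No distributional commutators, boundary terms or auxiliary families of unknowns then occur in the kernel-specific step. The proofs of the two parts are independent. From random matrix theory they use only the determinantal form of the correlations and inclusion--exclusion \cite{Forrester}.

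Section 2 fixes notation and states the two theorems. Section 3 proves the TW system. Section 4 proves the cancellation and, as a supplement, identifies the $N^{-4}$ coefficient. Section 5 treats the kernel proposed for the Riemann zeros, where our conclusion differs from the heuristic one in \cite{N25}.

\section{J\'anossy density and statement of results}
The correlation functions of the eigenphases of CUE$_N$, and those of the other eigenphases when one is conditioned to lie at $0$, are determinants of the respective kernels
\[
K(x,y)=\frac{\sin (N(x-y)/2)}{2\pi\sin((x-y)/2)},\qquad
\tilde K(x,y)=K(x,y)-\frac{K(x,0)K(0,y)}{K(0,0)} .
\]
Let $I=[a_1,a_2]$ with $a_1<0<a_2$ and $a_2-a_1<2\pi$, and put $\tilde{\mathbb{K}}_If(x)=\int_I\tilde K(x,y)f(y)\,dy$. The conditional probability that $I$ contains no further eigenphase is $\tilde J_1(0;I)=\det\IK$. It is positive because the complementary arc has positive length. Hence $\mathbb{I}-\tilde{\mathbb{K}}_I$ is invertible.

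Write $z=z_x=\e^{ix}$ and $m(x)=i(1-z)$, and set
\begin{gather*}
\varphi_0=\frac{\e^{i(1+N)x/2}}{\sqrt{2\pi}},\qquad
\psi_0=\frac{\e^{i(1-N)x/2}}{\sqrt{2\pi}},\qquad
D=\frac{\sin(Nx/2)}{\sqrt{2\pi}\,N\sin(x/2)},\\
\Phi=\begin{bmatrix}\varphi\\ \psi\end{bmatrix}
=\begin{bmatrix}\varphi_0-D\\ \psi_0-D\end{bmatrix},\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\sigma=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\end{gather*}
We have $(z_x-z_y)K(x,y)=\varphi_0(x)\psi_0(y)-\psi_0(x)\varphi_0(y)$ and $K-\tilde K=ND(x)D(y)$. Moreover $N(z-1)D=\varphi_0-\psi_0=\varphi-\psi$, and differentiating this gives $2NmD'=(N-1)\varphi+(N+1)\psi$. Substitution yields
\begin{equation}
\begin{gathered}
\tilde K(x,y)=\frac{{}^t\Phi(x)J\Phi(y)}{z_x-z_y},\qquad
m\Phi'=\Bigl(\cA(z)+\frac{z-1}{2}\Bigr)\Phi,\\
\cA(z)=\frac N2(z-1)\sigma+\frac1N\begin{bmatrix}1&-1-N\\1-N&-1\end{bmatrix}.
\end{gathered}
\label{lax}
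\end{equation}
The unknowns of the TW system are
\[
F=\IK^{-1}\Phi,\qquad F_j=F(a_j)=\begin{bmatrix}q_j\\p_j\end{bmatrix},\qquad
M=\int_IF\,{}^t\Phi\,dx=\begin{bmatrix}u&v\\v&w\end{bmatrix},
\]
where $M$ is symmetric because $\tilde K$ is. Put $\d_j=\d/\d a_j$, $z_j=\e^{ia_j}$ and $m_j=m(a_j)$. The first theorem is the system of \cite[Eqs.\,(32), (33)]{N25} in vector form.

\begin{thm}\label{T1}
Let $N\ge2$, $a_1<0<a_2$ and $a_2-a_1<2\pi$. For $\{j,k\}=\{1,2\}$,
\begin{gather}
(m_1\d_1+m_2\d_2)F_j=\cB(z_j)F_j,\label{nonuniv}\\
\d_kF_j=(-1)^kR_{jk}F_k,\qquad \d_jM=(-1)^jF_j\,{}^tF_j,\qquad
\d_j\log\tilde J_1=-(-1)^jR_{jj},\label{univ}
\end{gather}
where $R_{jk}=(q_jp_k-p_jq_k)/(z_j-z_k)$, $R_{jj}=(p_j\d_jq_j-q_j\d_jp_j)/(iz_j)$, and
\[
\cB(z)=\begin{bmatrix}
-\frac{N+1}{2}(1-z)-v+\frac1N&(N+1)\bigl(u-\frac1N\bigr)\\[3pt]
(N-1)\bigl(w-\frac1N\bigr)&\frac{N-1}{2}(1-z)+v-\frac1N
\end{bmatrix}.
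\]
As $a_1,a_2\to0$, up to errors $\cO((a_2-a_1)^4)$ and with upper signs for $q_j$,
\begin{equation}
\begin{gathered}
q_j,\,p_j\simeq\frac{1\pm N}{\sqrt{2\pi}}
\Bigl(\frac{ia_j}{2}-\frac{2\pm N}{12}a_j^2-\frac{i(1\pm N)^2}{48}a_j^3\Bigr),\\
(u,v,w,\log\tilde J_1)\simeq\frac{a_1^3-a_2^3}{24\pi}
\Bigl((N+1)^2,\,1-N^2,\,(N-1)^2,\,\frac{N(N^2-1)}{3}\Bigr).
\end{gathered}
\label{bc}
\end{equation}
The system has only one solution with this behavior.
\end{thm}

For $N\geq3$, let $a$ and $b$ be the spacings to the left and right of an eigenphase, in units of the mean spacing $2\pi/N$. Their joint density and the density of $r=a/b$ are
\begin{equation}
\Pc(a,b)=\d_a\d_b\,\tilde J_1\Bigl(0;\Bigl[-\frac{2\pi a}{N},\frac{2\pi b}{N}\Bigr]\Bigr),\qquad
\Pg(r)=\int_0^\infty b\,\Pc(rb,b)\,db,
\label{PcPr}
\end{equation}
with $\Pc=0$ for $a+b\ge N$. A superscript $(0)$ denotes the sine-kernel limit.

\begin{thm}\label{T2}
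There are functions $\Pc^{(2l)}$, independent of $N$, and constants $C_n$ such that
\begin{equation}
\Bigl|\Pc(a,b)-\sum_{l=0}^{n-1}N^{-2l}\Pc^{(2l)}(a,b)\Bigr|\le C_nN^{-2n}\e^{-(a+b)/4}
\label{expc}
\end{equation}
for all $n\ge1$, $N\ge3$ and $a,b>0$. The first correction is
\begin{equation}
\Pc^{(2)}(a,b)=-\frac1{12}\,\d_t^2\bigl[t^3\Pc^{(0)}(ta,tb)\bigr]_{t=1}\not\equiv0 .
\label{Pc2}
\end{equation}
Put $\Pg^{(2l)}(r)=\int_0^\infty b\,\Pc^{(2l)}(rb,b)\,db$. Then $\Pg^{(2)}\equiv0$, and uniformly in $r>0$,
\begin{equation}
\Pg(r)=\Pg^{(0)}(r)+\frac{1}{N^4}\Pg^{(4)}(r)+\cO\Bigl(\frac{1}{N^{6}(1+r)^{2}}\Bigr).
\label{expr}
\end{equation}
\end{thm}
Proposition \ref{P4} below adds that $\Pg^{(4)}\not\equiv0$, so the exponent $4$ is exact.

\section{Tracy--Widom system by moving the endpoints}
Let $R(\cdot,y)=\IK^{-1}\tilde K(\cdot,y)$ be the resolvent kernel. It is symmetric, and $F(x)=\Phi(x)+\int_IR(x,y)\Phi(y)\,dy$. Their integral equations extend $F$ and $R$ smoothly beyond $I$, with smooth dependence on $a_1,a_2$.

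\subsection{Universal equations}
This step is standard \cite{IIKS,TW}, and we include it for completeness. Differentiating
\begin{equation}
F(x)=\Phi(x)+\int_I\tilde K(x,y)F(y)\,dy
\label{inteq}
\end{equation}
in $a_k$ and inverting $\mathbb{I}-\tilde{\mathbb{K}}_I$ gives $\d_kF(x)=(-1)^kR(x,a_k)F_k$. Inserting this in the definition of $M$ gives $\d_kM=(-1)^kF_k\,{}^tF_k$. Jacobi's formula gives $\d_k\log\tilde J_1=-(-1)^kR(a_k,a_k)$.

By (\ref{lax}), every continuous scalar function $f$ satisfies
\begin{equation}
\IK(zf)=z\IK f+{}^t\Phi\,J\int_I\Phi f\,dy .
\label{mult}
\end{equation}
Taking for $f$ first $R(\cdot,y)$ and then the components of $F$, we obtain
\begin{equation}
(z_x-z_y)R(x,y)={}^tF(x)JF(y),\qquad \IK^{-1}(z\Phi)=(z+MJ)F .
\label{two}
\end{equation}
The first identity shows that $R(a_j,a_k)=R_{jk}$. This includes $j=k$, because $\d_jF_j-F'(a_j)$ is a multiple of $F_j$ and drops out of the Wronskian. Thus (\ref{univ}) holds.

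\subsection{Nonuniversal equation}
Let $V=m(x)\d_x+m_1\d_1+m_2\d_2$ and $L=m\d_x+m'/2$. By the Leibniz rule, any smooth $f(y;a_1,a_2)$ satisfies
\[
(m_1\d_1+m_2\d_2)\int_If\,dy=\int_I(V+m')f\,dy ,
\]
with no boundary term. Applying $V+m'/2$ to (\ref{inteq}) therefore gives
\begin{equation}
\IK\Bigl(V+\frac{m'}2\Bigr)F=L\Phi+\int_I\bigl[(L_x+L_y)\tilde K(x,y)\bigr]F(y)\,dy .
\label{flow}
\end{equation}
Here $m'=z$, so $L\Phi=(\cA+z-\frac12)\Phi$. The operator $m(x)\d_x+m(y)\d_y$ multiplies the denominator $z_x-z_y$ of $\tilde K$ by $z_x+z_y-1$, which cancels the two scalar terms $z-\frac12$ from the numerator. Since $\cA$ is traceless, ${}^t\!\cA J=-J\cA$. Since also $J\sigma$ is symmetric,
\[
(L_x+L_y)\tilde K={}^t\Phi(x)\,J\,\frac{\cA(z_y)-\cA(z_x)}{z_x-z_y}\,\Phi(y)
=-\frac N2\,{}^t\Phi(y)J\sigma\Phi(x).
\]
The right-hand side of (\ref{flow}) is thus $(\cA+z-\frac12-\frac N2MJ\sigma)\Phi$. This matrix is linear in $z$ with leading coefficient $\mathbb{I}+\frac N2\sigma$, so (\ref{two}) gives
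\[
VF=\Bigl(\cA(z)+\frac{z-1}{2}+MJ+\frac N2[\sigma,MJ]\Bigr)F=\cB(z)F,
\qquad MJ=\begin{bmatrix}-v&u\\-w&v\end{bmatrix}.
\]
At $x=a_j$ the chain rule turns this into (\ref{nonuniv}).

\subsection{Boundary conditions}
Since $\Phi(x)=\cO(x)$ and $\tilde K(x,y)=\cO(xy)$, the quantities $F_j$, $M$, $\log\tilde J_1$ equal $\Phi(a_j)$, $\int_I\Phi\,{}^t\Phi\,dx$, $-\int_I\tilde K(x,x)\,dx$ up to $\cO((a_2-a_1)^4)$. Taylor expansion gives (\ref{bc}).

Restrict two solutions obeying (\ref{bc}) to a ray $(ta_1,ta_2)$, $0<t\le1$. Let $\delta(t)=\cO(t^4)$ be the difference of their values of $(F_1,F_2,M)$. We have $m(x)=x+\cO(x^2)$, $F_j=\cO(t)$ and $M=\cO(t^3)$, and the absolute row sums of $\cA(1)$ are at most $2$. The system therefore implies $|\delta'|\le(2/t+C)|\delta|$ in the maximum norm. By Gronwall's inequality, $|\delta(1)|\le\e^C\epsilon^{-2}|\delta(\epsilon)|\to0$ as $\epsilon\to0$. Finally $\log\tilde J_1$ is fixed by integration. This proves Theorem \ref{T1}. \qed

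\begin{rem}
The same computation gives the general closure theorem of TW that is quoted in \cite{N25}. Let $z=\e^{\kappa x}$ be injective near a finite union $I$ of disjoint compact intervals. Let $\Phi$ be smooth there, with $m\Phi'=(\cA+\kappa m/2)\Phi$ for polynomials $m,\cA$ in $z$ and $\operatorname{tr}\cA=0$. Define $\tilde K$ by the first formula in (\ref{lax}), and assume $\det\IK\ne0$ and $m_j\neq0$ at all endpoints. With $\mu(z)=\kappa zm$, the difference $\cA(z_y)-\cA(z_x)$ above acquires the scalar term
\[
\frac{\mu'(z_x)+\mu'(z_y)}2-\frac{\mu(z_x)-\mu(z_y)}{z_x-z_y},
\]
which is also a polynomial divisible by $z_x-z_y$. So the right-hand side of (\ref{flow}) is a finite sum $\sum_l\mathcal{C}_lz^l\Phi$, with $\mathcal{C}_l$ affine in finitely many moments $M_n=\int_Iz^nF\,{}^t\Phi\,dx$. Iterating (\ref{mult}) gives $\IK^{-1}(z^l\Phi)=\Pi_l(z)F$, where $\Pi_l=z^l+\sum_{n<l}M_{l-1-n}J\Pi_n$. The equations of Sect.\,3.1 are then closed by
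\[
\sum_km_k\d_kF_j=\sum_l\mathcal{C}_l\Pi_l(z_j)F_j,\qquad
\d_kM_l=(-1)^kF_k\,{}^t\bigl(\Pi_l(z_k)F_k\bigr).
\]
\end{rem}

\section{Probability distributions and finite-size corrections}
From now on the mean spacing is $1$, $I=[-a,b]$ and $s=a+b$. The CUE$_N$ kernel, with $h=1/N$, and the sine kernel of density $t$ are the functions
\[
K_h(x)=\frac{h\sin\pi x}{\sin\pi hx},\qquad S_t(x)=\frac{\sin\pi tx}{\pi x}
\]
of the difference of two points. For a continuous function $k:[-s,s]\to\mathbb{C}$ define
\begin{equation}
\cP[k](a,b)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}\det[k(x_i-x_j)]_{i,j=1}^{n+3}\,dx_4\cdots dx_{n+3},
\label{minor}
\end{equation}
where $(x_1,x_2,x_3)=(-a,0,b)$. Hadamard's inequality bounds the determinant by $(\sqrt{n+3}\,\sup|k|)^{n+3}$. So the series converges, and it may be differentiated termwise in any parameter on which $k$ depends analytically. Differentiating the inclusion--exclusion series for $\tilde J_1$ in (\ref{PcPr}), and rescaling the variables in (\ref{minor}), give respectively
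\begin{equation}
\Pc=\cP[K_{1/N}]\quad(s<N),\qquad \cP[S_t](a,b)=t^3\Pc^{(0)}(ta,tb)\quad(t>0),
\label{scale}
\end{equation}
where $\Pc^{(0)}=\cP[S_1]$. The function $\cP[K_h]$ is even and analytic near $h=0$. We define $\Pc^{(2l)}$ as its coefficient of $h^{2l}$.

\subsection{The first correction is a density derivative}
\begin{lem}\label{rank}
Fix real $x_1,\dots,x_n$ and let $\rho(t)=\det[S_t(x_i-x_j)]$. Then
\[
\det[K_h(x_i-x_j)]=\rho(1)-\frac{h^2}{12}\rho''(1)+\cO(h^4).
\]
\end{lem}
\begin{proof}
The matrix $E(\omega)=[\e^{2\pi i\omega(x_j-x_k)}]_{j,k}$ has rank one. Shifting $\omega$ conjugates it by a diagonal matrix, so
\begin{equation}
\det\int_\alpha^\beta E(\omega)\,d\omega=\rho(\beta-\alpha).
\label{band}
\end{equation}
Let $\langle B_1,\dots,B_l\rangle$ be the $l$-th differential of $\det$ at the matrix $\int_\alpha^\beta E$, evaluated on $B_1,\dots,B_l$. Put $E_+=E(\beta)$ and $E_-=E(\alpha)$. A determinant is affine in any rank-one direction, so $\langle E_+,E_+\rangle=0$. Two derivatives of (\ref{band}) in $\beta$ thus give $\rho''=\langle E_+'\rangle$.

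Now take $\beta=-\alpha=\frac12$. The base matrix is symmetric and ${}^tE(\omega)=E(-\omega)$, so $\langle E_-'\rangle=-\langle E_+'\rangle$. The expansion of $\pi hx/\sin\pi hx$ reads
\begin{equation}
[K_h(x_i-x_j)]=[S_1(x_i-x_j)]-\frac{h^2}{24}(E_+'-E_-')+\frac{7h^4}{5760}(E_+'''-E_-''')+\cO(h^6).
\label{EM}
\end{equation}
Hence the $h^2$ coefficient of the determinant is $-\langle E_+'\rangle/12=-\rho''(1)/12$.
\end{proof}
Inserting the lemma in (\ref{minor}) and using (\ref{scale}) gives the formula in (\ref{Pc2}). Inserted in the Fredholm series for $\mathcal{E}(s)$, it gives the identity of \cite{FS}.

\subsection{Joint distribution of two consecutive spacings}
To integrate the expansion over $b$ we need a bound at large $s$. The following is a bordered form of Carleman's determinant inequality \cite{Carleman}.

\begin{lem}\label{tail}
Suppose that $k_0(0)=1$, $|k_0|\le1$, and $\int|k_0|^2\le1$ over every interval of length $s$. If $k$ is continuous and $|k-k_0|\le1/(1+s)$ on $[-s,s]$, then $|\cP[k](a,b)|\le C\e^{-s/3}$ with an absolute constant $C$.
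\end{lem}
\begin{proof}
Append to $x_1,x_2,x_3$ the midpoints of $\nu$ equal subintervals of $I$. Let $d_j=1$ for $j\le3$ and $d_j=i\sqrt{s/\nu}$ otherwise, and put
\[
T=\operatorname{diag}(0,0,0,1,\dots,1)+[d_j\,k(x_j-x_l)\,d_l]_{j,l=1}^{\nu+3}.
\]
Expanding $\det T$ in principal minors gives (\ref{minor}) with Riemann sums for the integrals. So $\det T\to\cP[k]$ as $\nu\to\infty$, by dominated convergence. Hadamard's inequality and $y\le\e^{y-1}$ give
\[
|\det T|^2\le\exp\Bigl(\sum_{j,l}|T_{jl}|^2-\nu-3\Bigr).
\]
In the limit, the first three rows and columns contribute a bounded amount to the sum, since $|k|\le2$ and the relevant $L^2$ norms of $k$ are at most $2$. The remaining block, less $\nu$, tends to
\[
-2s\operatorname{Re}k(0)+\iint_{I^2}|k(x-y)|^2dx\,dy\le-2s+2+(\sqrt s+1)^2\le-\tfrac23s+6 .\qedhere
\]
\end{proof}

By Parseval's identity we may take $k_0=S_1$, or $k_0=K_{1/N}$ if $s\le N$. For real $x$ and complex $h,t$ with $|hx|\le\frac12$ and $|(t-1)x|\le\frac12$, we have $K_h-S_1=\cO(|h|^2|x|)$ and $S_t-S_1=\cO(|t-1|)$. Hence there is an absolute $c\in(0,\frac12)$ such that the lemma applies to $K_h$ and $S_t$ on the discs $|h|\le c/(1+s)$ and $|t-1|\le c/(1+s)$. Cauchy's estimates give
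\begin{equation}
|\Pc^{(2l)}|\le C\Bigl(\frac{1+s}{c}\Bigr)^{2l}\e^{-s/3},\qquad
\bigl|\d_t^l\cP[S_t]\bigr|_{t=1}\le C\,l!\Bigl(\frac{1+s}{c}\Bigr)^{l}\e^{-s/3}.
\label{cauchy}
\end{equation}
Put $y=(1+s)/(cN)$. If $y\le\frac12$, the left-hand side of (\ref{expc}) is the tail of the Taylor series, which is $\cO(y^{2n}\e^{-s/3})$. If $y>\frac12$, each of its terms obeys this bound separately, with a constant depending on $n$. Indeed, $\Pc$ is either zero or covered by Lemma \ref{tail} with $k=k_0=K_{1/N}$, and the other terms are covered by (\ref{cauchy}). Since $(1+s)^{2n}\e^{-s/3}=\cO(\e^{-s/4})$, this proves (\ref{expc}).

\subsection{Gap-ratio distribution}
Fix $r>0$ and let $g(b)=b^3\Pc^{(0)}(rb,b)$. This function is smooth on $[0,\infty)$, with $g(0)=g'(0)=0$. By (\ref{scale}), $b\,\cP[S_t](rb,b)=b^{-2}g(tb)$, so (\ref{cauchy}) shows that all derivatives of $g$ decay exponentially. Therefore
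\[
\Pg^{(2)}(r)=-\frac1{12}\int_0^\infty g''(b)\,db=0 .
\]
Integrating (\ref{expc}) with $n=3$ and $a=rb$ against $b\,db$ now gives (\ref{expr}). If $\Pc^{(2)}$ vanished identically, then $g''=0$ and so $g=0$ for every $r$. This is impossible, as $\Pc^{(0)}$ has total mass $1$ by (\ref{expc}). Theorem \ref{T2} is proved. \qed

\medskip
Repeated integration by parts shows in the same way that
\begin{equation}
\int_0^\infty b\,\d_t^l\cP[S_t](rb,b)\big|_{t=1}\,db=\int_0^\infty b^{l-2}g^{(l)}(b)\,db=0\qquad(l\ge2).
\label{kill}
\end{equation}
The reason is simple. In a sine process of density $t$, the number of levels per unit length with a given gap ratio is linear in $t$.

\subsection{The coefficient of $N^{-4}$}
This subsection is not needed for Theorem \ref{T2}. It identifies the limit of the curves plotted in \cite[Fig.\,3, right]{N25}.

\begin{prop}\label{P4}
Let $H(r)=\int_0^\infty b^3\Pc^{(0)}(rb,b)\,db$ and $\chi(r)=r^2(1+r)^2$. For every smooth $f$ with compact support in $(0,\infty)$,
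\begin{equation}
\int_0^\infty f\,\Pg^{(4)}\,dr=\frac{\pi^2}{360}\int_0^\infty(3\chi f''+\chi'f')\,H\,dr .
\label{four}
\end{equation}
Moreover $\int_0^\infty(\log r)^2\Pg^{(4)}(r)\,dr>0$, so $\Pg^{(4)}\not\equiv0$.
\end{prop}
\begin{proof}
We weight the Haar measure by $|\tau|^2$, where $\tau=\operatorname{tr}U$, and compute the resulting gap-ratio density $\Pg^*$ in two ways.

\emph{By the kernel.} Multiplying the Vandermonde determinant by $\tau$ raises its top exponent by one. So the weighted measure is a rotation-invariant determinantal probability measure, with unfolded kernel
\[
K_h^*(x)=K_h(x)+h\bigl(\e^{i\pi(1+h)x}-\e^{i\pi(1-h)x}\bigr).
\]
The added term is even in $h$ and is $\cO(|h|)$ for $|hx|\le\frac12$. Parseval's identity applies to $K^*_{1/N}$ as before. Hence Sect.\,4.2 holds for $K_h^*$, after decreasing $c$ if necessary.

We use the notation of Lemma \ref{rank}. Every bracket containing $E(\omega)$ twice vanishes. Differentiating in $\omega$ gives $\langle E,E'\rangle=0$ and $\langle E,E''\rangle=-\langle E',E'\rangle$. Put $W=\langle E_+',E_+'\rangle$. Applying $\d_\beta^3$, $\d_\beta^4$ and $\d_\alpha^2\d_\beta^2$ to (\ref{band}) then gives
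\begin{equation}
\rho'''=\langle E_+''\rangle,\qquad \rho''''=\langle E_+'''\rangle-W=-\langle E_+',E_-'\rangle .
\label{higher}
\end{equation}
By (\ref{EM}) and transposition, the $h^4$ coefficient of $\det[K_h]$ is
\[
\tfrac{7}{2880}\langle E_+'''\rangle+\tfrac1{576}\bigl(W-\langle E_+',E_-'\rangle\bigr)=\tfrac{1}{240}(W+\rho'''').
\]
Passing to $K_h^*$ adds $h^2E_+'+h^4E_+'''/24+\cO(h^6)$ to (\ref{EM}). Up to $\cO(h^6)$, this changes the determinant by
\[
h^2\langle E_+'\rangle+h^4\Bigl(\tfrac1{24}\langle E_+'''\rangle+\tfrac12W-\tfrac1{24}\langle E_+',E_+'-E_-'\rangle\Bigr)=h^2\rho''+\tfrac12h^4W .
\]
By (\ref{kill}), $\rho''$ and $\rho''''$ do not contribute to the ratio. Comparing the multiples of $W$, we find
\begin{equation}
\Pg^*-\Pg=120N^{-4}\Pg^{(4)}+\cO\bigl(N^{-6}(1+r)^{-2}\bigr).
\label{star}
\end{equation}

\emph{By integration by parts.} Let $p$ be the CUE$_N$ joint density of the eigenphases $\theta_j$, let $\EE$ be its expectation, and let $Z=\sum_j\e^{i\theta_j}\d_{\theta_j}$. The familiar first loop equation is
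\[
\sum_j\d_{\theta_j}(\e^{i\theta_j}p)
=\Bigl(i\tau+\sum_{j<k}(\e^{i\theta_j}-\e^{i\theta_k})\cot\frac{\theta_j-\theta_k}{2}\Bigr)p=iN\tau p .
\]
Let $X$ be the average of $f$ over the $N$ gap ratios. Using this equation, its conjugate, and $\bar Z\tau=iN$, we get
\begin{equation}
\EE[Z\bar ZX]=-iN\,\EE[\tau\bar ZX]=N^2\,\EE[(|\tau|^2-1)X]=N^2\int_0^\infty f\,(\Pg^*-\Pg)\,dr .
\label{loop}
\end{equation}
Collisions of eigenphases produce no boundary terms. Indeed, if $d$ is the smallest spacing, then $p=\cO(d^2)$ while the $l$-th derivatives of $X$ are $\cO(d^{-l})$.

On rotation-invariant functions, $Z\bar Z=-\sum_{j<k}\gamma(\theta_j-\theta_k)\d_{\theta_j}\d_{\theta_k}$, where $\gamma(\theta)=2-2\cos\theta=\theta^2-\theta^4/12+\cO(\theta^6)$. For adjacent angular spacings $\xi,\eta$ with $r=\xi/\eta$, this gives
\begin{align*}
Z\bar Zf(\xi/\eta)
&=\bigl\{\gamma(\xi)\d_\xi^2+\gamma(\eta)\d_\eta^2+(\gamma(\xi+\eta)-\gamma(\xi)-\gamma(\eta))\d_\xi\d_\eta\bigr\}f(\xi/\eta)\\
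&=\frac{\eta^2}{12}(3\chi f''+\chi'f')(r)+\cO(\eta^4).
\end{align*}
Since $\eta=2\pi b/N$, Eq.\,(\ref{expc}) shows that
\[
\EE[Z\bar ZX]=\frac{\pi^2}{3N^2}\int_0^\infty(3\chi f''+\chi'f')H\,dr+\cO(N^{-4}).
\]
Comparison with (\ref{star}) and (\ref{loop}) proves (\ref{four}).

By (\ref{cauchy}), $\Pg^{(4)}=\cO((1+r)^{-2})$ and $H=\cO((1+r)^{-4})$. A smooth cutoff in $\log r$ and dominated convergence therefore extend (\ref{four}) to $f=(\log r)^2$. For this $f$,
\[
3\chi f''+\chi'f'=6(1+r)^2+2(r^2-1)\log r>0 .
\]
As $H\ge0$ and $\int H\,dr>0$, the last assertion follows.
\end{proof}

\section{The kernel proposed for the Riemann zeta zeros}
The unfolded Riemann zeros at height $T$ are conjecturally modeled, through third order in $h=1/N_{\mathrm e}$ with $N_{\mathrm e}\propto\log(T/2\pi)$, by the kernel \cite{BBLM,BFM}
\[
K^{\mathrm{RZ}}_h(x)=S_1(x)+\frac{\pi h^2}{6}\,x\sin\pi x+\lambda h^3x^2\cos\pi x .
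\]
Here $\lambda$ is an arithmetic constant. In \cite{N25} the $h^3$ term is invoked to explain why the gap-ratio statistics of the zeros appear to deviate from the sine-kernel limit like $N_{\mathrm e}^{-3}$. However, this term is also a density derivative.

\begin{prop}
For every $\lambda$, the Taylor coefficients of $h^2$ and $h^3$ in $\cP[K_h^{\mathrm{RZ}}]$ are
\[
-\frac1{12}\,\d_t^2\cP[S_t]\big|_{t=1}\qquad\text{and}\qquad
-\frac{\lambda}{4\pi^2}\,\d_t^3\cP[S_t]\big|_{t=1}.
\]
Both integrate to zero against $b\,db$ along every ray $a=rb$, $r>0$.
\end{prop}
\begin{proof}
The $h^2$ term is that of $K_h$. The matrix of $x^2\cos\pi x$ is $-(E_+''+E_-'')/(8\pi^2)$. By (\ref{higher}) and transposition, $\langle E_+''\rangle=\langle E_-''\rangle=\rho'''(1)$. Now apply (\ref{minor}) and (\ref{kill}).
\end{proof}

Thus the $N_{\mathrm e}^{-3}$ coefficient of the gap-ratio distribution, computed term by term from this kernel, is zero. The proposition concerns the model kernel only. It neither confirms nor refutes the exponent near $3$ fitted in \cite{N25} to actual zeros with $N_{\mathrm e}<12$, but it shows that the $h^3$ term of the kernel does not account for that exponent.

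\begin{thebibliography}{99}
\bibitem{Dyson} F.~J. Dyson, J. Math. Phys. \textbf{3}, 140 and 166 (1962).
\bibitem{BBLM} E. Bogomolny, O. Bohigas, P. Leboeuf, and A.~G. Monastra, J. Phys. A \textbf{39}, 10743 (2006).
\bibitem{FM} P.~J. Forrester and A. Mays, Proc. R. Soc. A \textbf{471}, 20150436 (2015).
\bibitem{BFM} F. Bornemann, P.~J. Forrester, and A. Mays, Stud. Appl. Math. \textbf{138}, 401 (2017), arXiv:1608.04638.
\bibitem{OH} V. Oganesyan and D.~A. Huse, Phys. Rev. B \textbf{75}, 155111 (2007).
\bibitem{ABGR} Y.~Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. \textbf{110}, 084101 (2013).
\bibitem{N25} S.~M. Nishigaki, \emph{Distributions of consecutive level spacings of circular unitary ensemble and their ratio: finite-size corrections and Riemann $\zeta$ zeros}, arXiv:2507.10193.
\bibitem{TW} C.~A. Tracy and H. Widom, Commun. Math. Phys. \textbf{163}, 33 (1994), arXiv:hep-th/9306042.
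\bibitem{N26} S.~M. Nishigaki, \emph{Distribution of the ratio of the two smallest eigenphases of the Jacobi unitary ensemble}, arXiv:2611.34553.
\bibitem{FS} P.~J. Forrester and B.-J. Shen, \emph{Finite size corrections in the bulk for circular $\beta$ ensembles}, arXiv:2505.09865.
\bibitem{AB} F. Alexander and F. Bornemann, \emph{Tracy--Widom calculus, noncommutative algebra, and Edgeworth expansions for unitary ensembles}, arXiv:2612.24577.
\bibitem{FS2} P.~J. Forrester and B.-J. Shen, \emph{Large-$N$ expansion of the correlations for the circular Jacobi ensemble about its singular point}, arXiv:2612.49432.
\bibitem{ASvM} M. Adler, T. Shiota, and P. van Moerbeke, Phys. Lett. A \textbf{208}, 67 (1995).
\bibitem{Forrester} P.~J. Forrester, \emph{Log-Gases and Random Matrices} (Princeton University Press, 2010).
\bibitem{IIKS} A.~R. Its, A.~G. Izergin, V.~E. Korepin, and N.~A. Slavnov, Int. J. Mod. Phys. B \textbf{4}, 1003 (1990).
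\bibitem{Carleman} T. Carleman, Math. Z. \textbf{9}, 196 (1921).
\end{thebibliography}

\end{document}
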